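# No regret in the true queueing delay with logarithmically many outages per link

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chouayakh and Destounis treat edge resource reservation as Online Convex Optimization (OCO), after replacing the M/M/1 delay by a finite convex extension. We ask what can be guaranteed for the delay itself, which blows up at a capacity revealed only after the reservation. We let the algorithm announce a deadline for every link in every slot. A missed deadline or an uncovered demand is an outage, and the delay of a link in outage is not charged. Suppose that the true cost OPT of the best static reservation over $T$ slots is finite. With full feedback and exact computation, a deterministic algorithm pays at most $\mathrm{OPT}+\rho+\mathcal O(\sqrt T)$ for any chosen $\rho\in(0,1]$, and at most $\mathrm{OPT}+\rho$ if the cloud delays are fixed and known. Each of the $M$ constraints suffers $\mathcal O(\log(M(T+\mathrm{OPT})/\rho))$ outages. When OPT and the network parameters are polynomial in $T$ and $\rho$ is fixed, the total is $\mathcal O(M\log T)$, and this order is optimal in the worst case.**

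***Index Terms*—Online convex optimization, edge computing, queueing delay, outage fit.**

## I. Introduction

Edge computing serves latency-critical applications from servers close to the devices. Processing rates, link loads and transmission powers must be reserved before demands and channels are known, and a reservation that falls short interrupts the service.

OCO [2] addresses such problems without a statistical model. Chouayakh and Destounis [1] apply it to an edge network and introduce the *outage fit*, the number of violated constraints summed over the slots. Under a Slater condition, they state a static regret of $\mathcal O(T^{3/4})$, an outage fit of $\mathcal O(T^{7/8})$ and a fit (total amount of violation) of $\mathcal O(T^{5/8})$, along with a dynamic regret bound. Their links have the M/M/1 delay $1/(\text{capacity}-\text{load})$, but above a fixed utilization their cost replaces it by a finite extension. Regret in that cost does not control the delay near saturation. This leads to our question: *can one have no regret in the delay itself, and how many outages must each link suffer?*

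The strongest results we know of for adversarial constraints assume Lipschitz costs and bound the fit by a power of $T$. At regret $\mathcal O(\sqrt T)$, the fit is $\mathcal O(\sqrt T\log T)$ in general [3], $\mathcal O(\sqrt T)$ in fixed dimension (see [4]), and $\mathcal O(T^{1/3})$ in the plane [5]. These results need no strictly feasible point, but they do not count violations. Violations can be avoided altogether for a fixed constraint with a known strictly feasible point [6].

On the side of the costs, logarithmic regret bounds [7] need an exp-concavity constant, which the delay lacks near saturation. Jacobsen and Cutkosky [8] allow unbounded costs of quadratic growth. Closest in spirit, van Erven et al. [9] excuse a given number of outlier rounds, with a regret that scales with the largest remaining gradient.

Our contributions concern the static benchmark with full feedback:

1) We give an algorithm for the true delay. Counting outages instead of charging for them, its regret is $\rho+\mathcal O(\sqrt T)$ whenever OPT is finite. The $\sqrt T$ term comes only from unknown linear cloud delays.
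2) We bound the outages of *each constraint separately*. The bound is a logarithm times the number of linear forms on which that constraint depends, which is at most two in [1]. This also applies to ordinary constrained OCO whose feasible set has an interior.
3) We show that $\Omega(M\log T)$ outages are necessary on some networks, even for randomized algorithms with regret $MT^{1-c}$, for any fixed $c\in(0,1]$.

The algorithm draws on continuous exponential weights [7], averaging over the learning rate [10], the center-of-gravity method [11], constant-utility market makers [12] and decomposition by link prices [13]. The new steps are a potential inequality that needs no bound on the costs (Lemma 2), and a way to couple many such potentials without increasing any of them (Lemma 3).

## II. System Model and Problem Formulation

This section recalls the network of [1] and puts it in the general form that we analyze.

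### A. Model components

The network consists of device locations, base stations, edge servers and a cloud. At the start of slot $t$ we reserve a vector $x^t$. It contains a load for every link and processor, and a power for every wireless link.

The vector lies in a known polytope $\Omega$, given by nonnegativity, positive upper limits, and flow conservation inequalities at the base stations and edge servers. This polytope has nonempty interior. The load processed locally at a location is limited only by the local processing rate, and it appears in no flow conservation inequality.

Demands $d_l^t\ge0$, channel gains $a_i^t\ge0$ and nonnegative cloud delays are bounded but otherwise arbitrary. They are revealed after the reservation.

### B. Cost function

A wireless link $i$ with load $w_i$, power $p_i$ and bandwidth $b_w$ has *slack*
$$s_i^t(x)=b_w\log_2(1+a_i^tp_i)-w_i .$$
A processor of rate $c_j$ and load $w_j$ has slack $c_j-w_j$. The *true delay* of either kind of queue is $1/s$ if its slack $s$ is positive, and $+\infty$ otherwise. We normalize the weight of delay to one. The cost has three parts:

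- $h(x)$, the processor delays and the quadratic power cost, which are known in advance;
- $\varphi^t(x)$, the cloud delays, which are linear in $x$;
- the true delays $\ell_i^t$ of the wireless links.

### C. Constraints

There is one constraint for each wireless link and one for each location. The slack of a location is its total reserved load, local and offloaded, minus its demand. In the notation of [1], the constraint function $g_i^t$ is minus the slack.

For a location, set $\ell_i^t=0$ when the slack is positive and $\ell_i^t=+\infty$ otherwise. The whole problem is then described by
$$f^t(x)=h(x)+\varphi^t(x)+\sum_{i=1}^M\ell_i^t(A_ix),\qquad F^T=\sum_{t=1}^Tf^t. \tag{1}$$
Here $A_ix$ is $(w_i,p_i)$ for a link and the total reserved load for a location.

The *general model* is any problem of the form (1) with the following properties:

- $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$.
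- $h:\Omega\to[0,\infty]$ is known, convex and lower semicontinuous.
- $\varphi^t:\Omega\to[0,\infty)$ is convex, with subgradients $\nabla\varphi^t$ of norm at most $G$.
- $A_i:\mathbb R^d\to\mathbb R^{k_i}$ is a known surjective linear map, with $k_i\ge1$.
- $\ell_i^t$ maps $U_i=A_i\Omega$ to $[0,\infty]$, and $\sqrt{\ell_i^t}$ is convex.

The edge network has the last property because slacks are concave and $s^{-1/2}$ is convex and decreasing. Table I lists the remaining notation for it.

| Symbol | Meaning in the edge network |
|---|---|
| $k_i$ | 2 for a wireless link, 1 for a location |
| $S$ | upper bound on all demands and loads |
| $C$ | upper bound on the power and cloud cost of one slot |
| $\mathrm{OPT}$ | least true cost of a fixed $x\in\Omega$ whose location slacks are always nonnegative |

Table I: Notation

## III. Design Objectives

It is not enough to excuse only the overloaded links. Suppose a deterministic algorithm covers a unit demand using two links, with loads at most 1. The adversary gives the more loaded link a capacity $\epsilon$ above its load, and gives the other link capacity 2. Neither link is overloaded, yet the delay exceeds $1/\epsilon$. Sending everything over the other link would have cost at most 3. An excessive delay must therefore count as an outage too.

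**Definition 1 (Outage).** *Together with $x^t$, and before seeing slot $t$, the algorithm announces finite deadlines $\tau_i^t>0$. Constraint $i$ is in outage if $\ell_i^t(A_ix^t)>\tau_i^t$. Its charge $\hat\ell_i^t$ is zero in that case and $\ell_i^t(A_ix^t)$ otherwise.*

We use three metrics.

- **Outage fit:** $N_i^T$ is the number of outages of constraint $i$, and $\mathrm{OutageFit}^T=\sum_iN_i^T$. In the edge network, $g_i^t(x^t)\ge0$ forces an outage, so this count is at least the one in [1].
- **Static regret:** with $\hat f^t=h(x^t)+\varphi^t(x^t)+\sum_i\hat\ell_i^t$,
$$\mathrm{Reg}^T=\sum_{t=1}^T\hat f^t-\inf_{x\in\Omega}F^T(x).$$
An outage excuses only the link concerned. The benchmark pays all of its delays.
- **Fit:** $\mathrm{Fit}^T=\sum_{t,i}[g_i^t(x^t)]_+$. In the edge network it is at most $S\cdot\mathrm{OutageFit}^T$.

## IV. Online Algorithm

Each constraint keeps a *balance*, which records how far it is ahead of each static choice of its own variables. We first study one balance and then couple the balances through prices.

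### A. One constraint

Let $U\subset\mathbb R^k$ be compact and convex with nonempty interior, and put $m=6k$. A balance is a convex function $B:U\to(0,\infty]$ that is finite on some ball and has $\beta:=\inf B>0$. Its *potential*, *center* and *deadline* are
$$\Phi(B)=\int_UB^{-m}\,du,\qquad z(B)=\frac{\int_Uu\,B^{-m-1}\,du}{\int_UB^{-m-1}\,du},\qquad\tau(B)=\frac{\beta}{64m}.$$
In this subsection $z=z(B)$, $\tau=\tau(B)$, and $u$ is random with density $B^{-m}/\Phi(B)$.

We use three classical facts:

- A nonzero linear functional of a vector with log-concave density has a log-concave density [14].
- A real variable $X$ with log-concave density satisfies $\mathbb P(X>\mathbb EX)\ge1/e$ [14].
- If $X$ is also nonnegative, then $\mathbb EX^j/j!$ is log-concave in $j\ge0$ [15]. In particular, $\mathbb EX^4\le6(\mathbb EX^2)^2$.

**Lemma 1.** *Let $\nu\ne0$ and $V=\langle\nu,u-z\rangle/B(u)$. Then*
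$$\mathbb EV=0,\qquad\mathbb P(V>0)\ge\frac1e,\qquad\mathbb EV_+^4\le17(\mathbb EV_+^2)^2,\qquad\mathbb E\Big[1-\frac\beta{B(u)}\Big]\le\frac16 .$$

*Proof.* The first claim is the definition of $z$.

Let $\Gamma$ be a Gamma$(m,1)$ variable independent of $u$. Put $\eta=\Gamma/B(u)$ and $v=\eta u$. The pair $(u,\eta)$ has density proportional to $\eta^{m-1}e^{-\eta B(u)}$. Hence $(v,\eta)$ has density proportional to
$$\eta^{m-k-1}\exp\big(-\eta B(v/\eta)\big).$$
This is log-concave, because the perspective of a convex function is convex.

So $X=\Gamma V=\langle\nu,v-\eta z\rangle$ has a log-concave density and mean zero, which gives the second claim. Applying the moment inequality to $X$ conditioned on $X>0$ gives $\mathbb EX_+^4\le6e(\mathbb EX_+^2)^2$. The third claim follows, since $\mathbb EX_+^j=\mathbb E\Gamma^j\,\mathbb EV_+^j$, $\mathbb E\Gamma^4\ge(\mathbb E\Gamma^2)^2$ and $6e<17$.

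For the last claim, take $u_0$ with $\beta'=B(u_0)<\infty$, and let $s\in(0,1)$. The substitution $u\mapsto(1-s)u_0+su$, convexity and Bernoulli's inequality give
$$\Phi(B)\ge s^k\int_U\big((1-s)\beta'+sB\big)^{-m}du\ge s^k\,\Phi(B)\Big(1+m(1-s)\,\mathbb E[1-\beta'/B]\Big).$$
Letting $s\uparrow1$ yields $\mathbb E[1-\beta'/B]\le k/m$. Now let $\beta'\downarrow\beta$. □

The next lemma shows that meeting the deadline never raises the potential, while missing it lowers the potential by a fixed fraction.

**Lemma 2.** *Let $\ell:U\to[0,\infty]$ have a convex square root.*

*(a) If $\ell(z)\le\tau$, then $\inf(B+\ell-\ell(z))>0$ and $\Phi(B+\ell-\ell(z))\le\Phi(B)$.*

*(b) If $\ell(z)>\tau$, then $\Phi(B+\ell)\le(1-\frac1{325})\Phi(B)$.*

*Proof.* (a) The infimum is at least $\beta-\tau>0$. The case $\ell(z)=0$ is immediate, so assume $\ell(z)>0$. We first reduce to the functions
$$\ell_\nu(u)=\ell(z)\,[1+\langle\nu,u-z\rangle]_+^2 .$$
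If $z$ is interior to $\{\ell<\infty\}$, a subgradient of $\sqrt\ell$ gives $\ell\ge\ell_\nu$ for some $\nu$. Otherwise there is $\nu\ne0$ with $\ell=\infty$ wherever $\langle\nu,u-z\rangle>0$. Then $\ell\ge\lim_{K\to\infty}\ell_{K\nu}$ almost everywhere, and bounded convergence applies. It therefore suffices to treat $\ell=\ell_\nu$, and we may take $\nu\neq0$.

Let $r(y)=[1+y]_+^2-1$ and $Y=64m\,\ell(z)V$. Since $r$ is convex and $r(0)=0$, we have $s\,r(y)\ge r(sy)$ for $s\in[0,1]$. Taking $s=64m\,\ell(z)/B(u)\le1$ gives
$$m\,\frac{\ell(u)-\ell(z)}{B(u)}\ge\frac{r(Y)}{64}.$$
By Bernoulli's inequality,
$$\frac{\Phi(B+\ell-\ell(z))}{\Phi(B)}\le\mathbb E\frac1{1+r(Y)/64}=1-\frac{\mathbb E\psi(Y)}{64},\qquad\psi=\frac r{1+r/64}=r-\frac{r^2}{64+r}.$$
It remains to show $\mathbb E\psi(Y)\ge0$. Put $\sigma=\mathbb EY_+^2$. Lemma 1 gives $\mathbb EY=0$ and $\mathbb EY_+^4\le17\sigma^2$.

*Case $\sigma\le28/17$.* For every real $y$,
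$$\psi(y)\ge2y+\tfrac78y_+^2-\tfrac1{32}y_+^4 .$$
For $y\ge0$ this follows from $r=2y+y^2$ and $r^2\le8y^2+2y^4$. For $-1\le y\le0$ it follows from $r^2/(64+r)\le4y^2/63$. For $y\le-1$ we have $\psi=-64/63\ge2y$. Taking expectations gives $\mathbb E\psi(Y)\ge\sigma(28-17\sigma)/32\ge0$.

*Case $\sigma>28/17$.* We have $\psi\ge-64/63$ everywhere, and $\psi(y)\ge y^2/(1+y^2/64)$ for $y\ge0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\psi(Y)+\frac{64}{63}\ \ge\ \mathbb E\frac{Y_+^2}{1+Y_+^2/64}\ \ge\ \frac{\sigma^2}{\sigma+17\sigma^2/64}\ \ge\ \frac{448}{391}\ >\ \frac{64}{63}.$$

(b) The convex set $\{\ell\le\tau\}$ does not contain $z$. Hence there is $\nu\ne0$ such that $\ell>\tau$ wherever $V>0$. Write $\theta=\beta/B(u)\le1$. On the event $V>0$,
$$(1+\ell/B)^{-m}\le(1+\theta/64)^{-1}\le1-\theta/65,$$
and elsewhere the left side is at most 1. Lemma 1 gives $\mathbb E[\theta\,1_{\{V>0\}}]\ge\frac1e-\frac16>\frac15$, which proves the claim. □

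### B. Coupling the constraints

Lemma 2 requires $A_ix^t$ to be the center of the $i$-th balance. In general no point of $\Omega$ does this for all $i$. We move the centers by adding affine functions that leave every potential unchanged.

For a balance $B$ and a *price* $\pi\in\mathbb R^k$, define the *fee* $\kappa_B(\pi)$ and the balance $B^{[\pi]}$ by
$$B^{[\pi]}=B+\langle\pi,\cdot\rangle-\kappa_B(\pi),\qquad\Phi(B^{[\pi]})=\Phi(B).$$
Given balances $B_i$ on $U_i$ and a function $q$ on $\Omega$, let
$$J(\pi_1,\dots,\pi_M)=\sum_i\kappa_{B_i}(\pi_i)+\min_{x\in\Omega}\Big[q(x)-\sum_i\langle\pi_i,A_ix\rangle\Big]. \tag{2}$$

**Lemma 3.** *The fee exists and is unique. Let $q:\Omega\to[0,\infty]$ be lower semicontinuous and strongly convex. Suppose some $\bar x\in\Omega$ has $q(\bar x)<\infty$ and has $A_i\bar x$ interior to $\{B_i<\infty\}$ for all $i$. Then $J$ is concave and attains its maximum. At a maximizer, the minimizing $x$ in (2) satisfies*
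$$A_ix=z\big(B_i^{[\pi_i]}\big)\quad\text{and}\quad\kappa_{B_i}(\pi_i)\ge\langle\pi_i,A_ix\rangle\qquad\text{for all }i. \tag{3}$$

*Proof.* Fix a balance $B$ and let $\bar\kappa(\pi)=\inf(B+\langle\pi,\cdot\rangle)$, a finite concave function. On the open convex set $\{\kappa<\bar\kappa(\pi)\}$, the function
$$\Psi(\pi,\kappa)=\Phi(B+\langle\pi,\cdot\rangle-\kappa)$$
is convex and continuously differentiable, with $\partial_\kappa\Psi>0$. It tends to zero as $\kappa\to-\infty$.

It also tends to infinity as $\kappa\uparrow\bar\kappa(\pi)$. To see this, put $E=B+\langle\pi,\cdot\rangle-\bar\kappa(\pi)$, and fix a ball $K$ on which $E\le C'$ for some finite $C'$. For $\epsilon=\bar\kappa(\pi)-\kappa<1$, choose $u_0$ with $E(u_0)\le\epsilon$. On $(1-\epsilon)u_0+\epsilon K$ we have $E+\epsilon\le(C'+2)\epsilon$. Thus
$$\Psi\ge\mathrm{vol}(K)(C'+2)^{-m}\epsilon^{k-m}\to\infty .$$

So $\kappa_B$ is well defined, and $\kappa_B(0)=0$. It is concave, because its hypograph is a sublevel set of $\Psi$. The implicit function theorem gives
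$$\nabla\kappa_B(\pi)=-\nabla_\pi\Psi/\partial_\kappa\Psi=z(B^{[\pi]}).$$

Since $q$ is strongly convex, the minimum in (2) is concave and differentiable, with gradient $-A_ix$ in $\pi_i$. By hypothesis, there are $\epsilon>0$ and $C''<\infty$ such that each $B_i$ is at most $C''$ on the closed ball of radius $\epsilon$ about $A_i\bar x$. Hence $\kappa_{B_i}(\pi_i)\le C''+\langle\pi_i,A_i\bar x\rangle-\epsilon\|\pi_i\|$, and
$$J\le MC''+q(\bar x)-\epsilon\sum_i\|\pi_i\|.$$
So $J$ has a maximizer. Its gradient vanishes there, which is the first part of (3). The second part follows from $0=\kappa_B(0)\le\kappa_B(\pi)-\langle\pi,\nabla\kappa_B(\pi)\rangle$. □

The resulting procedure is Algorithm 1.

---

**Algorithm 1** Online reservation with balances and prices

1: **Inputs:** initial balance $b_0>0$ and step size $\alpha>0$.
2: Set $B_i^0\equiv b_0$ on $U_i$ for all $i$, and choose $y^1\in\Omega$.
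3: **for** $t=1,\dots,T$ **do**
4: &emsp;Maximize (2) with balances $B_i^{t-1}$ and $q(x)=h(x)+\|x-y^t\|^2/(2\alpha)$, obtaining prices $\pi_i^t$ and the minimizer $x^t$.
5: &emsp;Set $\tilde B_i^t=(B_i^{t-1})^{[\pi_i^t]}$. Reserve $x^t$ and announce $\tau_i^t=\tau(\tilde B_i^t)$.
6: &emsp;Observe $\varphi^t$ and all the functions $\ell_i^t$.
7: &emsp;Set $B_i^t=\tilde B_i^t+\ell_i^t-\hat\ell_i^t$ and $y^{t+1}=x^t-\alpha\nabla\varphi^t(x^t)$.
8: **end for**

---

In the edge network, step 4 is a concave maximization in at most $2M$ variables, and every integral has dimension one or two. We assume that these computations are exact.

### C. Regret and outage bounds

The general model needs one further condition, whose parameters are not given to the algorithm.

**Assumption 1.** *There are $x^\circ\in\Omega$, $\delta\in(0,1]$ and $L<\infty$ such that $F^T\le L$ on $\Omega^\circ=(1-\delta)x^\circ+\delta\Omega$.*

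In the edge network it holds whenever the benchmark has finite cost.

**Lemma 4.** *In the edge network, suppose $\mathrm{OPT}<\infty$. Then $\inf F^T=\mathrm{OPT}$, and Assumption 1 holds with $L=4\,\mathrm{OPT}+CT$ and $1/\delta=2+4S\cdot\mathrm{OPT}$.*

*Proof.* By compactness and lower semicontinuity, some $x_*$ attains OPT. At $x_*$, every queue has slack at least $s=1/\mathrm{OPT}$ in every slot.

Raise each locally processed load by $\epsilon\in(0,s/2]$. The point stays in $\Omega$, every location gets slack at least $\epsilon$, and every queue keeps at least half of its slack. Letting $\epsilon\downarrow0$ shows $\inf F^T\le\mathrm{OPT}$. The reverse inequality is immediate.

Let $x^\circ$ be the point with $\epsilon=s/2$. Any slack has a value $s^\circ\ge s/2$ at $x^\circ$, is concave, and is at least $-S$ on $\Omega$. Since $\delta=s/(2s+4S)$, its value on $\Omega^\circ$ is at least $(1-\delta)s^\circ-\delta S\ge s^\circ/2$. So on $\Omega^\circ$ all demands are strictly covered, and each queueing delay is at most four times its value at $x_*$. The other costs total at most $CT$. □

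**Theorem 1.** *In the general model under Assumption 1, Algorithm 1 is well defined and satisfies*
$$\mathrm{Reg}^T\le R:=Mb_0+\frac{D^2}{2\alpha}+\frac{\alpha G^2T}2,$$
$$N_i^T\le325\,k_i\Big(6\ln\frac{R+L}{b_0}+\ln\frac1\delta\Big)\qquad\text{for every }i.$$

*Proof.* We show by induction that $B_i^t$ is a balance that is finite on $A_i\Omega^\circ$. Given this for $t-1$, Lemma 3 applies with any $\bar x$ interior to $\Omega^\circ$, because $A_i$ is an open map. By (3), $A_ix^t$ is the center of $\tilde B_i^t$. Lemma 2 then applies, so $\inf B_i^t>0$. Finiteness on $A_i\Omega^\circ$ follows from Assumption 1.

Prices preserve the potential. With $m_i=6k_i$, Lemma 2 therefore gives
$$\Phi(B_i^T)\le e^{-N_i^T/325}\,b_0^{-m_i}\,\mathrm{vol}(U_i). \tag{4}$$

Fix $x\in\Omega$ with $F^T(x)<\infty$. The point $x^t$ minimizes a $(1/\alpha)$-strongly convex function in (2). Together with (3), this gives
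$$\begin{aligned}\sum_i\big(\langle\pi_i^t,A_ix\rangle-\kappa_{B_i^{t-1}}(\pi_i^t)\big)&\le\sum_i\langle\pi_i^t,A_i(x-x^t)\rangle\\&\le h(x)-h(x^t)+\frac{\|x-y^t\|^2-\|x-x^t\|^2}{2\alpha}.\end{aligned}$$
The gradient step and the convexity of $\varphi^t$ give
$$\|x-y^{t+1}\|^2\le\|x-x^t\|^2+2\alpha\big(\varphi^t(x)-\varphi^t(x^t)\big)+\alpha^2G^2 .$$
Combining these with step 7,
$$\sum_i\big(B_i^t-B_i^{t-1}\big)(A_ix)\le f^t(x)-\hat f^t+\frac{\|x-y^t\|^2-\|x-y^{t+1}\|^2}{2\alpha}+\frac{\alpha G^2}2 .$$
Summing over $t$ yields
$$0<\sum_iB_i^T(A_ix)\le R+F^T(x)-\sum_t\hat f^t. \tag{5}$$
This proves the regret bound.

All balances are positive and all $\hat f^t$ are nonnegative. So (5) also bounds each balance separately: $B_i^T\le R+L$ on $A_i\Omega^\circ$. That set is a translate of $\delta U_i$, whence
$$\Phi(B_i^T)\ge\delta^{k_i}\,\mathrm{vol}(U_i)\,(R+L)^{-m_i}.$$
Comparing with (4) proves the outage bound. □

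**Corollary 1.** *In the edge network, suppose $\mathrm{OPT}<\infty$. Fix $\rho\in(0,1]$, and take $b_0=\rho/(2M)$ and $\alpha=D^2/(\rho+GD\sqrt T)$. Then*
$$\boxed{\mathrm{Reg}^T\le\rho+GD\sqrt T}$$
$$N_i^T\le3900\ln\frac{2M(\rho+GD\sqrt T+4\,\mathrm{OPT}+CT)}\rho+650\ln(2+4S\cdot\mathrm{OPT}).$$
*If the cloud delays are fixed and known, we may take $G=0$, and the algorithm does not need $T$. If $\mathrm{OPT},M,G,D,C,S$ and $1/\rho$ are at most polynomial in $T$, then*
$$\boxed{N_i^T=\mathcal O(\log T)}\qquad\boxed{\mathrm{OutageFit}^T=\mathcal O(M\log T)}\qquad\boxed{\mathrm{Fit}^T=\mathcal O(SM\log T)}$$

*Proof.* Apply Theorem 1 and Lemma 4 with $k_i\le2$. Fixed and known cloud delays can be moved into $h$. □

**Corollary 2.** *Consider ordinary constrained OCO on $\Omega$, with convex costs whose subgradients have norm at most $G>0$, and convex constraints $g_i^t(A_ix)\le0$. Suppose the points of $\Omega$ satisfying all the constraints include a ball of radius $\delta D$. Then regret $GD(\sqrt T+1)$ is achievable while each constraint $i$ is violated in at most $325k_i\big(6\ln(3MT)+\ln(1/\delta)\big)$ slots.*

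*Proof.* Let $\ell_i^t$ be zero on $\{g_i^t\le0\}$ and infinite elsewhere, and let $h=0$. Let $\varphi^t$ be the cost minus its minimum on $\Omega$. Assumption 1 holds at the center of the ball with $L=GDT$. Take $b_0=GD/M$ and $\alpha=D/(G\sqrt T)$. □

In Corollary 2 the full cost is charged in every slot. A linear constraint with a fixed normal and an adversarial right-hand side has $k_i=1$, whatever the dimension.

For a fixed network, the Slater condition of [1] with margin $\epsilon\le1$ implies $\mathrm{OPT}=\mathcal O(T/\epsilon)$. Indeed, scaling the Slater point by $1-\epsilon/(2\epsilon+2S)$ makes all slacks, including those of the processors, $\Omega(\epsilon)$. Under the hypotheses of [1], the outage fit $\mathcal O(T^{7/8})$ and the fit $\mathcal O(T^{5/8})$ thus both become $\mathcal O(\log T)$.

Constant regret is possible because the benchmark pays for delays that the algorithm is excused. Two stricter conventions are easily handled:

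- If deadlines may not fall below a service level $\tau_0$, run the algorithm unchanged and announce $\max(\tau_i^t,\tau_0)$. No outage is added. The regret grows by at most $\tau_0$ times the bound on the outage fit.
- If a static reservation of finite cost is excused on the same links in the same slots, the regret against it grows by at most the sum, over links $i$, of its $N_i^T$ largest delays there.

## V. Lower Bounds

In place of numerical experiments, we test Corollary 1 against two lower bounds. Both use edge networks with $\mathrm{OPT}=\mathcal O(MT)$, and both allow randomized algorithms.

The first shows that accepting regret $MT^{1-c}$ does not change the order of the outage fit. Its proof follows the stop-or-continue pattern used for movement costs in [4].

**Theorem 2.** *Take $M$ locations with processing rate 2, demands in $[0,1]$ and no base stations. Let $R\ge0$. Suppose an algorithm has $\mathbb E\,\mathrm{Reg}^T\le MR$ and $\mathbb E\,\mathrm{OutageFit}^T\le MN$ on every demand sequence of length $T$. Then*
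$$N\ge\frac19\ln\frac T{17(R+1)}.$$

*Proof.* Reserving $v$ at a location costs $H(v)=1/(2-v)$. We have $H'\ge1/4$ everywhere, $H'\le1$ on $[0,1]$, and $H(1)-H(0)=1/2$.

All locations receive the same demand $d^t$. Let $v^t$ be the reservation at a uniformly random location, and let $\lambda_j=1-2^{-j}$. Start at level $j=0$. In slot $t$, raise the level by one if $\mathbb P(v^t<\lambda_{j+1})\ge1/2$. Then set $d^t$ to the value $\lambda_j$ of the current level. This defines a deterministic sequence.

Each raise causes at least $M/2$ expected outages, so the final level $K$ satisfies $K\le2N$. Let $T_j$ be the number of slots at level $j$ in which no raise occurs. Then $\sum_{j\le K}T_j=T-K$.

Fix $j\le K$, and modify the sequence so that it stays at $\lambda_j$ instead of rising further. The benchmark then pays $H(\lambda_j)$ per location and slot. On this sequence, every slot satisfies
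$$\mathbb EH(v^t)\ge H(d^t)-\tfrac12\mathbb P(v^t<d^t),$$
and these probabilities sum to at most $N$. In the $T_j$ slots counted above, the right side can be increased by $\frac12(H(\lambda_{j+1})-H(\lambda_j))\ge2^{-j}/16$. In a slot at level $i<j$, we have $H(d^t)\ge H(\lambda_j)-2^{-i}$, and these deficits total at most 1 over the raising slots. The regret guarantee therefore gives
$$\frac{T_j2^{-j}}{16}\le Z_j:=R+N+1+\sum_{i<j}T_i2^{-i}.$$

Thus $Z_{j+1}\le17Z_j$. Since $K\le2^KZ_0$,
$$T\le2^KZ_{K+1}\le17\cdot34^{2N}(R+N+1)\le17(R+1)e^{9N}.\qquad\square$$

The second bound shows that constant regret requires logarithmically many outages even when demand is constant and no link can be overloaded at full power.

**Theorem 3.** *Take $n$ locations with processing rate 1 and unit demand, two base stations and no edge servers, so that $M=3n$. Wireless loads lie in $[0,1]$. Power and cloud transport are free, and the cloud links have limit $n$. At full power, the two links of each location have capacities $2+\xi^t$ and $3-\xi^t$, where $\xi^t\in\{0,1\}$. For every algorithm, some sequence $(\xi^t)$ gives*
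$$\mathbb E\Big[\mathrm{Reg}^T+\tfrac43\,\mathrm{OutageFit}^T\Big]\ge\frac n{144}\ln\Big(1+\frac T2\Big).$$

*Proof.* Let $Q(y)=\frac1{2-y}+\frac1{2+y}$. On $[-1,1]$ we have $Q\le4/3$ and $0<Q''\le3$. On $[0,1]$ we have $Q'(y)\ge y/2$.

Suppose a location reserves $w_0$ locally and $v$ on its first link. Its processor costs at least $1+w_0$. At full power, the delay of its second link is increasing and 1-Lipschitz in the load, and lower power only adds delay. So if the location and its links have no outage, it pays at least $1+Q(v-\xi^t)$. If they have an outage, it pays at least $1\ge1+Q(v-\xi^t)-4/3$. The static split $(v,1-v)$, at full power and with $w_0=0$, pays exactly $1+Q(v-\xi^t)$.

Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the $\xi^t$ be independent Bernoulli$(\theta)$ variables. Put $Q_\theta(v)=\theta Q(v-1)+(1-\theta)Q(v)$. Then
$$Q_\theta'(v)=\big(Q'(v)+Q'(1-v)\big)\big(\hat\theta(v)-\theta\big),\qquad\hat\theta(v)=\frac{Q'(v)}{Q'(v)+Q'(1-v)} .$$
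This derivative is increasing, is 3-Lipschitz, and vanishes somewhere in $[0,1]$. Hence
$$Q_\theta(v)-\min_{[0,1]}Q_\theta\ge\frac{Q_\theta'(v)^2}6\ge\frac{(\hat\theta(v)-\theta)^2}{24}.$$

The reservation in slot $t$ is based on $t-1$ bits. Under the uniform prior, every estimate of $\theta$ from these bits has mean square error at least the expected posterior variance, which is $1/(6(t+1))$. Summing over slots and locations proves the bound on average over $(\xi^t)$, and hence for some sequence. □

## VI. Conclusion

For static regret, the convex extension of the delay in [1] can be dispensed with once missed deadlines count as outages. Whenever the best static reservation has finite cost, the queueing delays contribute an arbitrarily small constant to the regret. Each link and location then suffers a number of outages that is logarithmic in that cost, the horizon and the network parameters. When these are polynomial in $T$, the total of $\mathcal O(M\log T)$ is optimal in order.

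Our constants are large, and we have not analyzed running time or approximate computation. Extending the per-link guarantee for the true delay to dynamic benchmarks or bandit feedback remains open.

## References

[1] A. Chouayakh and A. Destounis, "Towards no regret with no service outages in online resource allocation for edge computing," in *IEEE ICC*, 2022.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[3] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *NeurIPS*, 2024.

[4] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.

[5] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

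[6] S. Hutchinson and M. Alizadeh, "Constrained online convex optimization with Polyak feasibility steps," arXiv:2502.13112, 2025.

[7] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, pp. 169–192, 2007.

[8] A. Jacobsen and A. Cutkosky, "Unconstrained online learning with unbounded losses," in *ICML*, 2023.

[9] T. van Erven, S. Sachs, W. M. Koolen, and W. Kotłowski, "Robust online convex optimization in the presence of outliers," in *COLT*, 2021.

[10] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," in *COLT*, 2015.

[11] D. J. Newman, "Location of the maximum on unimodal surfaces," *Journal of the ACM*, vol. 12, no. 3, pp. 395–398, 1965.

[12] Y. Chen and D. M. Pennock, "A utility framework for bounded-loss market makers," in *UAI*, 2007.

[13] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, no. 3, pp. 237–252, 1998.

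[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.

[15] S. Karlin, F. Proschan, and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific Journal of Mathematics*, vol. 11, no. 3, pp. 1023–1033, 1961.
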